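# Minimal Virtual Systems of Regular Algorithms for Exact and Robust Distributed Time-Varying Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies how many virtual (auxiliary) states networked $n$th-order integrators need in order to track an optimal allocation of $d$ resources exactly, while keeping the error $O(\varepsilon)$ when each agent reads states with its own error of size $\varepsilon$. The graph is fixed, undirected, and known to the designer. The feedback is one-hop, time invariant, and possibly discontinuous. First, unless some agent is adjacent to all the others, the agents holding virtual states must include a connected dominating set of the square of the graph. Otherwise, vanishing noise can sustain a nonvanishing error in any exact algorithm with bounded states. Second, consider regular algorithms, which have rest points for constant data that depend differentiably on the resources at some point. Their number of scalar virtual states is bounded below by an explicit partition-connectivity parameter that does not depend on $n$. Third, each bound is attained semiglobally by a regular signum algorithm for smooth, strongly convex, time-varying costs. On a ring of $N$ agents, the minimum over regular algorithms is $\lceil d(N-3)/2\rceil$. On some graphs, $d$ resources need no more virtual states than one.**

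***Index Terms*—Distributed time-varying resource allocation, high-order systems, lower bounds, measurement noise, virtual systems.**

## I. Introduction

Resource allocation asks a group of agents to share a given supply at the least total cost, as generators do in economic dispatch. Optimality has two parts: the marginal costs must agree, and the allocations must add up to the supply. Neighbors can check the first part directly, whereas the second involves the whole network.

Some distributed algorithms start from a feasible point and conserve the total [2]. Others remove the initialization by adding auxiliary states [3], [4]. Exact tracking for time-varying quadratic costs is obtained in [5] for single integrators with diagonal Hessians.

Ding, Ren, and Meng [1] treat $N$ agents of order $n$ with $d$ resources and nonidentical time-varying Hessians. They give an estimator-based algorithm, whose virtual systems have $nNd$ scalar states, and a virtual-system-free algorithm. They compare the two in terms of economy and privacy.

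This suggests that virtual systems are dispensable as far as tracking is concerned. However, both algorithms in [1] balance the resources through the cancellation of signum terms evaluated at the two ends of each edge. An arbitrarily small disagreement between the two readings can destroy this cancellation (Example 1). This article therefore asks how far the virtual systems can be reduced if the error must vanish without noise and be proportional to the noise otherwise. For one-hop, time-invariant feedback on a known graph $\mathcal G$, the results are as follows.

1. Unless some agent is adjacent to all the others, the holders of virtual states must include a connected dominating set of $\mathcal G^2$ (Theorem 2). On such graphs, no redesign can make a virtual-system-free algorithm both exact and robust.
2. A regular algorithm (Definition 4) needs at least $M_d(\mathcal G)-d$ scalar virtual states, where $M_d(\mathcal G)$ is the value of the integer program (2) (Theorem 3).
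3. Each bound is attained on any prescribed bounded set of initial states, for every order $n$ and for smooth strongly convex costs that need not be quadratic (Theorem 4). No matrices are exchanged.

For the ten-agent ring with $n=4$ and $d=2$ simulated in [1], the minimum over regular algorithms is seven states. The estimator-based algorithm uses eighty.

*Comparison With Related Works:* For consensus optimization, [6] shows that homogeneous linear algorithms with one state vector per agent cannot be exact. Limitations that noise imposes on linear distributed integral control are studied in [7]. The present bounds allow nonlinear, discontinuous, and heterogeneous laws, and they are attained on every connected graph. We know of no earlier exact bound of this kind for resource allocation.

Several ideas are borrowed. Regarding stored variables as locally checkable certificates, and splicing different executions, is standard for silent self-stabilization and proof labeling schemes [8], [9]. Dimension bounds under a regularity condition go back to the theory of message spaces [10]. Lemma 1 is an infinite-horizon form of an argument of Hermes [11]. The existence part of Lemma 2 follows from a rank theorem in coding theory [12], [13, Th. 2.11]; we include a short proof based on hypergraph orientation [14] and algebraic network coding [15]. The two gain levels in our algorithm follow the hierarchy method of sliding-mode control [16]. The contributions here are the reduction of arbitrary regular feedback to this combinatorial problem and the algorithm that attains the resulting bounds.

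## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, the open ball is $\mathcal B(p,\tau)$, and the closed convex hull is $\overline{\rm co}$. The function $\operatorname{sgn}$ acts componentwise, with $\operatorname{sgn}(0)=0$. A symbol without its agent index denotes the stacked vector. Let
$$\mathcal Z=\Big\{z\in(\mathbb R^d)^N:\ \sum_i z_i=0\Big\}.$$
Its orthogonal complement consists of the vectors whose $N$ blocks are equal.

### B. Nonsmooth Analysis

Let $x_i=(q_i,\dots,q_i^{(n-1)})$ and $X_i=(x_i,y_i)$, and consider
$$(q_i^{(n)},\dot y_i)=\Phi_i\big(X+w_i(t),\theta_i(t)\big),\qquad i=1,\dots,N. \tag{1}$$
Here $\theta_i$ is a parameter, $w_i$ is a measurable noise, and each $\Phi_i(\cdot,\theta_i)$ is locally bounded. The noise has *size at most* $\varepsilon$ if $\|w_i(t)\|\le\varepsilon$ for all $i$ and $t$.

**Definition 1:** A locally absolutely continuous $X$ is a *classical solution* if (1) holds almost everywhere. It is a *solution* if, for all $i$ and almost all $t$,
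$$(q_i^{(n)},\dot y_i)\in\bigcap_{\tau>0}\overline{\rm co}\ \Phi_i\big(\mathcal B(X+w_i,\tau),\theta_i\big).$$
A *rest point* is a constant solution with zero noise.

Classical solutions and Filippov solutions are solutions in this sense. Our upper bound holds for all solutions. The next lemma ensures that our lower bounds are realized by classical ones.

**Lemma 1:** Let the $\theta_i$ be constant, and let $X$ be a bounded solution on $[0,\infty)$ with bounded continuous noise $w$. For every $\tau>0$, there is a classical solution $\tilde X$ with noise $\tilde w$ such that
$$\|\tilde X(t)-X(t)\|+\|\tilde w_i(t)-w_i(t)\|\le\tau e^{-t}\quad\text{for all } i,t.$$

*Proof:* Put $p_i=X+w_i$ and $v_i=(q_i^{(n)},\dot y_i)$. Let $\Lambda$ bound every $\Phi_i$ within distance one of the range of $p_i$, and fix $\tau'\in(0,1)$. Choose a locally finite partition of $[0,\infty)$ into intervals $I=[t',t'')$ so short that $\Lambda|I|$ and the oscillation of each $p_i$ on $I$ are less than $\tau_I=\tau'e^{-t''}$.

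The mean of $v_i$ over $I$ belongs to $\overline{\rm co}\,\Phi_i(\mathcal B(p_i(t'),\tau_I))$. It is therefore within $\tau_I$ of a finite convex combination of values of $\Phi_i$ on that ball. Let $\tilde p_i$ visit the corresponding points for the corresponding fractions of $I$, and put $e_i=\Phi_i(\tilde p_i)-v_i$.

The integral of $e_i$ has norm at most $\tau_I|I|$ over $I$, and at most $2\tau_I$ over any subinterval. Hence the improper integral $(\mathcal Ie_i)(t)=-\int_t^\infty e_i$ exists and has norm at most $3\tau'e^{-t}$. The same bound holds for the iterates $\mathcal I^ke_i$.

Write $e_i=(e_i^q,e_i^y)$ and define
$$\tilde q_i=q_i+\mathcal I^ne_i^q,\qquad \tilde y_i=y_i+\mathcal Ie_i^y,\qquad \tilde w_i=\tilde p_i-\tilde X.$$
Then (1) holds almost everywhere, and all the changes are $O(\tau'e^{-t})$. Taking $\tau'$ small completes the proof. ∎

### C. Graph Theory

**Assumption 1:** The graph $\mathcal G$ on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, is undirected and connected.

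Let $\mathcal N_i$ be the neighbor set of $i$, let $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$, and let $\bar{\mathcal N}(U)=\bigcup_{i\in U}\bar{\mathcal N}_i$. A set $U$ is *dominating* if $\bar{\mathcal N}(U)=\mathcal V$. The square $\mathcal G^2$ joins distinct nodes at distance at most two.

For $S\subseteq\mathcal V$, delete all edges with no end in $S$, and call the remaining connected components the *$S$-classes*. Define
$$\nu(S)=\min\{|\mathcal V\setminus\bar{\mathcal N}(U)|:\ U\text{ is an }S\text{-class}\}.$$
A class is either a single node outside $S$, or the set $\bar{\mathcal N}(S')$ for a component $S'$ of the subgraph of $\mathcal G^2$ induced by $S$. Consequently, $\nu(S)=0$ if and only if some node is adjacent to all the others or $S$ contains a connected dominating set of $\mathcal G^2$.

For a partition $\pi$ of $\mathcal V$ into $|\pi|$ parts, let $\pi_i$ be the number of parts meeting $\bar{\mathcal N}_i$. Define
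$$M_d(\mathcal G)=\min\Big\{\sum_ir_i:\ r\in\mathbb Z_{\ge0}^N,\ \ \sum_ir_i(\pi_i-1)\ge d(|\pi|-1)\ \ \forall\pi\Big\}. \tag{2}$$
The constraint says that the hypergraph with $r_i$ copies of $\bar{\mathcal N}_i$ is weakly $d$-partition-connected [14].

**Definition 2:** Given subspaces $\mathcal R_1,\dots,\mathcal R_N\subseteq\mathbb R^d$, call $\mu\in(\mathbb R^d)^N$ *compatible* if $\mu_j-\mu_i\perp\mathcal R_i$ for all $i$ and all $j\in\mathcal N_i$. The family is *connecting* if every compatible $\mu$ has equal blocks.

**Lemma 2:** The minimum of $\sum_i\dim\mathcal R_i$ over connecting families is $M_d(\mathcal G)$.

*Proof:* Let the family be connecting, and put $r_i=\dim\mathcal R_i$. The vectors $\mu$ that are constant on each part of $\pi$ form a space of dimension $d|\pi|$. Compatibility imposes at most $\sum_ir_i(\pi_i-1)$ equations on them and leaves dimension $d$. Thus $r$ is feasible in (2).

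Conversely, let $r$ be feasible. List $r_i$ copies of each $\bar{\mathcal N}_i$ as hyperedges $\mathcal H_1,\dots,\mathcal H_M$. We construct a connecting family in two steps.

*Step 1 (orientation).* Let $h(U)$ count the hyperedges meeting $U$. The function $h$ is submodular, and feasibility reads
$$\sum_{U\in\pi}(h(U)-d)\ge M-d\qquad\forall\pi. \tag{3}$$
Take a componentwise maximal $b\in\mathbb Z^N$ such that $b(U):=\sum_{i\in U}b_i\le h(U)-d$ for all nonempty $U$. By maximality, every node lies in a set where equality holds. By submodularity, equality also holds for the union of two intersecting such sets. The maximal such sets therefore partition $\mathcal V$, and (3) gives $b(\mathcal V)=M-d$. Moreover, $b_i\ge M-h(\mathcal V\setminus\{i\})\ge0$.

Add $d$ to $b_1$. Now $b(\mathcal V)=M$ and $b(U)\le h(U)$ for all $U$. By Hall's theorem, each hyperedge can be given a head $v_k\in\mathcal H_k$ so that node $i$ is the head of exactly $b_i$ hyperedges.

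If $U$ is nonempty and $1\notin U$, then $h(U)-b(U)\ge d$ hyperedges meet $U$ and have their heads outside it. By Menger's theorem, each $u\ne1$ has $d$ chains of hyperedges, with no hyperedge used twice, that satisfy the following. The first member of a chain contains $u$, each later member contains the head of its predecessor, and the last member alone has head $1$.

*Step 2 (coding).* Define $\ell_k\in\mathbb R^d$ by
$$\ell_k=\ell_k^0\ \text{ if }v_k=1,\qquad \ell_k=\sum_{j\ne k:\ v_k\in\mathcal H_j}A_{kj}\ell_j\ \text{ otherwise}. \tag{4}$$
The $\ell_k^0$ and the displayed $A_{kj}$ are free parameters, and the other entries of the $M\times M$ matrix $A$ vanish. When $I-A$ is invertible, the $\ell_k$ are rational functions of the parameters.

Fix $u\ne1$. Set $A_{kj}=1$ when $j$ follows $k$ in one of its chains, and $A_{kj}=0$ otherwise. Assign a basis of $\mathbb R^d$ to the last members of the chains. Then $A$ is nilpotent and $\{\ell_k:u\in\mathcal H_k\}$ spans $\mathbb R^d$. Hence, for generic parameters, $I-A$ is invertible and this spanning property holds for all $u\ne1$ at once.

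Let $\mathcal R_i$ be spanned by the $\ell_k$ on the copies of $\bar{\mathcal N}_i$, so that $\dim\mathcal R_i\le r_i$. Let $\mu$ be compatible, and subtract a common vector so that $\mu_1=0$. The number $p_k=\ell_k^\top\mu_u$ is the same for all $u\in\mathcal H_k$. Evaluating it at $u=v_k$ and using (4) gives $p=Ap$. Thus $p=0$, and the spanning property yields $\mu=0$. ∎

## III. Problem Statement

The agents obey $q_i^{(n)}=u_i\in\mathbb R^d$ and are to track
$$q^\star(t)=\arg\min\Big\{\sum_if_i(q_i,t):\ \sum_iq_i=\sum_ic_i(t)\Big\}.$$

**Assumption 2:** Each $c_i$ is $C^n$, with $\|c_i^{(k)}(t)\|\le\bar c$ for $0\le k\le n$. Each $\nabla f_i$ is $C^n$ in $(q_i,t)$, and $\nabla^2f_i\succeq\lambda_0I$. The partial derivatives of $\nabla f_i$ of orders $0,\dots,n$ are bounded by $\bar f(R)$ for $\|q_i\|\le R$ and $t\ge0$.

The positive constants $\bar c,\lambda_0$ and the function $\bar f$ are fixed. For suitable values, this class contains the quadratic problems of [1]. We suppose that it contains the *test problems*
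$$f_i(q_i,t)=\tfrac12\|q_i\|^2,\qquad c_i\text{ constant},\qquad\|c_i\|\le\bar c,$$
for which $q_i^\star=\frac1N\sum_jc_j$. The lower bounds use only these problems.

An *algorithm* gives agent $i$ a virtual state $y_i\in\mathbb R^{m_i}$, $m_i\ge0$, and a feedback law (1) that involves only the blocks of $X+w_i$ indexed by $\bar{\mathcal N}_i$. The parameter $\theta_i(t)$ consists of the current costs and resources of the agents in $\bar{\mathcal N}_i$, together with their derivatives. The laws may depend on the graph and on the bounds above. Put
$$m=\sum_im_i,\qquad S=\{i:m_i>0\}.$$

**Remark 1:** The model includes all algorithms of this one-hop form whose messages are locally Lipschitz in the sender's state, such as both distributed algorithms of [1]. Noise of size $\varepsilon$ then produces $O(\varepsilon)$ errors in measurements and messages. The model excludes external clocks, instantaneous relaying over several hops, and error-free sharing of a state reading between two agents.

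Fix a set of initial states $\mathcal X=\{X:\|X_i\|<R_0\ \forall i\}$.

**Definition 3:** An algorithm is *robustly exact* if there are $C,\varepsilon_0>0$ with the following property. For every problem satisfying Assumption 2 and every noise of size at most $\varepsilon\in[0,\varepsilon_0]$, each maximal solution starting in $\mathcal X$ is bounded, exists for all $t\ge0$, and satisfies
$$\limsup_{t\to\infty}\|q(t)-q^\star(t)\|\le C\varepsilon. \tag{5}$$

**Definition 4:** An algorithm is *regular* if it meets two conditions.

1. Each test problem $c$ has a rest point in $\mathcal X$ with $q=q^\star$.
2. The virtual parts $y(c)$ of these rest points can be chosen so that the restriction of $y(\cdot)$ to $\mathcal Z$ is differentiable at some $c^0\in\mathcal Z$ with $\max_i\|c_i^0\|<\bar c$.

**Remark 2:** By Rademacher's theorem, the second condition holds if $y(\cdot)$ is locally Lipschitz. It follows from the first condition if the laws are semialgebraic on the test problems, as are laws built from polynomials, signum functions, saturations, and rational powers. Indeed, the rest points then form a semialgebraic set, and a semialgebraic selection is $C^2$ on a dense open subset of its domain in $\mathcal Z$ [17].

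**Example 1:** Run the virtual-system-free algorithm [1, eq. (65)], with gains $\beta$ and $\gamma$, on the test problem $c=0$ over a ring. Start all agents in the same state, and let each agent read its neighbors' decisions too high by $\varepsilon\mathbf 1$. Along the symmetric solution, every signum term equals $\mathbf 1$, so
$$(d/dt+\beta)^nq_i=2\gamma\mathbf 1.$$
Thus $q_i\to2\gamma\beta^{-n}\mathbf 1$ for every $\varepsilon>0$, although $q^\star=0$. By [1, eq. (43)], the estimator-based algorithm has the same limit if the neighbors' multiplier estimates are read too low. This does not contradict the theorems of [1], which assume exact readings.

## IV. Minimal Virtual Systems for Networked High-Order Agents

The main result is the following.

**Theorem 1:** Suppose that Assumptions 1 and 2 hold and that $R_0$ is sufficiently large.

1. The least $m$ among regular, robustly exact algorithms is $M_d(\mathcal G)-d$.
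2. A regular, robustly exact algorithm with virtual states only at the agents of a given set $S_0$ exists if and only if some agent is adjacent to all the others or $S_0$ contains a connected dominating set of $\mathcal G^2$.

We first prove the two lower bounds and then construct the algorithm.

### A. Lower Bound on the Placement of Virtual States

The first bound needs no regularity and permits virtual states of any finite dimension.

**Theorem 2:** Suppose that, for every test problem, an algorithm has a bounded noise-free solution with $q\to q^\star$. Then, for every $\varepsilon>0$, the test problem $c=0$ has a classical solution whose noise has size at most $\varepsilon$ and tends to zero, and for which
$$\lim_{t\to\infty}\|q_i(t)-q_i^\star\|=\frac{\nu(S)}N\,\bar c\qquad\forall i.$$
If the given solutions are rest points in $\mathcal X$, this solution can be chosen to start in $\mathcal X$.

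*Proof:* Fix $v\in\mathbb R^d$ with $\|v\|=\bar c$. For each $S$-class $U$, form a test problem by giving the resource $v$ to $\nu(S)$ agents outside $\bar{\mathcal N}(U)$ and zero to all the others. All these problems have the same optimum, with blocks $p=\nu(S)v/N$.

Let $X^U$ be the corresponding solution. Its states and inputs are bounded, so repeated use of Barbalat's lemma gives $x_j^U\to(p,0,\dots,0)$ for every $j$.

Fix $t_0$ and set $X_i(t)=X_i^U(t+t_0)$ for $i\in U$. For $j\in\bar{\mathcal N}_i$, define the $j$th block of $w_i$ as
$$X_j^U(t+t_0)-X_j(t),$$
and let its other blocks vanish. Agent $i$ now reads exactly what it reads along $X^U$. The resources that it sees are zero both in that problem and in the problem $c=0$. Hence $X$ is a solution for $c=0$.

The displayed block is zero if $j\in U$. If $j\notin U$, the edge between $i$ and $j$ has no end in $S$, so $j$ has no virtual state. The block is then the difference of two physical states with the same limit. Thus $w$ is continuous, tends to zero, and has size at most $\varepsilon/2$ for large $t_0$.

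Since $q_i\to p$ and $q^\star=0$, Lemma 1 gives the required classical solution. The last assertion holds because $\mathcal X$ is an open product set. ∎

### B. Lower Bound on the Number of Virtual States

**Theorem 3:** Suppose that an algorithm is regular and $m<M_d(\mathcal G)-d$. Then there is $\kappa>0$ such that, for every small $s>0$, some test problem has a classical solution that starts in $\mathcal X$, has noise of size $o(s)$, and satisfies
$$\lim_{t\to\infty}\|q(t)-q^\star\|=\kappa s.$$
In particular, the algorithm is not robustly exact. If $y(\cdot)$ is $C^2$ near $c^0$ in $\mathcal Z$, the noise can be taken of size $O(s^2)$, so the worst-case error is at least of order $\sqrt\varepsilon$.

*Proof:* There are three steps.

*Step 1 (local checks).* Let $J:\mathcal Z\to\mathbb R^m$ be the derivative of $y(\cdot)$ at $c^0$, and let
$$\mathcal U=\{(z,Jz):z\in\mathcal Z\}\subseteq\mathbb R^{Nd}\times\mathbb R^m.$$
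This subspace has codimension $m+d$. Denote the ambient coordinates by $(c,y)$, and say that $(c_j,y_j)$ belongs to agent $j$.

Let $\mathcal W_i$ be the space of linear forms that vanish on $\mathcal U$ and involve only coordinates belonging to $\bar{\mathcal N}_i$. Put $\mathcal W=\sum_i\mathcal W_i$. Then $\dim\mathcal W\le m+d$.

*Step 2 (the checks miss an imbalance).* We claim that some component of $\sum_jc_j$ lies outside $\mathcal W$. Suppose otherwise. Choose a basis $\{\omega_k\}$ of $\mathcal W$ with $\omega_k\in\mathcal W_{i_k}$, and vectors $\ell_k\in\mathbb R^d$ such that
$$\sum_jc_j=\sum_k\ell_k\omega_k.$$
Let $\omega_{kj}$ be the part of $\omega_k$ in the coordinates of agent $j$. Comparing these parts gives $c_j=\sum_k\ell_k\omega_{kj}$ for each $j$.

Put $\mathcal R_i=\operatorname{span}\{\ell_k:i_k=i\}$, and let $\mu$ be compatible with this family. If $\omega_{kj}\ne0$, then $j\in\bar{\mathcal N}_{i_k}$, and hence $\ell_k^\top\mu_j=\ell_k^\top\mu_{i_k}$. Therefore
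$$\sum_j\mu_j^\top c_j=\sum_{k,j}(\ell_k^\top\mu_j)\,\omega_{kj}=\sum_k(\ell_k^\top\mu_{i_k})\,\omega_k .$$
The right side vanishes on $\mathcal U$, so $\mu\perp\mathcal Z$ and the blocks of $\mu$ are equal. The family is thus connecting, with total dimension at most $m+d<M_d(\mathcal G)$. This contradicts Lemma 2.

*Step 3 (a false rest point).* By Step 2, some vector $(v,v')$ is annihilated by $\mathcal W$ and has $\sum_jv_j\ne0$. The space $\mathcal W_i$ is the annihilator of the projection of $\mathcal U$ onto the coordinates of $\bar{\mathcal N}_i$. Hence, for each $i$, there is $z^i\in\mathcal Z$ such that $(z^i,Jz^i)$ and $(v,v')$ agree on those coordinates.

Consider the test problem $c^0+sv$ and the constant state
$$x=0,\qquad y=y(c^0)+sv'.$$
The data seen by agent $i$ are those of the test problem $c^0+sz^i\in\mathcal Z$. That problem has the rest point
$$x=0,\qquad y=y(c^0)+sJz^i+o(s).$$
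The two states differ by $o(s)$ on $\bar{\mathcal N}_i$. Taking this difference as $w_i$ makes the constant state a solution.

Its error is $\kappa s$ with $\kappa=\|\sum_jv_j\|/\sqrt N$, and it tends to the rest point for $c^0$ as $s\to0$. Apply Lemma 1 with $\tau=s^2$. In the $C^2$ case, the remainders above are $O(s^2)$. ∎

### C. Distributed Algorithm Attaining the Bounds

*1) Algorithm Design:* Fix a connecting family. Put $r_i=\dim\mathcal R_i$, and let the columns of $E_i$ be an orthonormal basis of $\mathcal R_i$.

A *trade* consists of a seller $i$, a buyer $j\in\mathcal N_i$, and a bundle $\ell\in\mathcal R_i$. Its vector in $\mathcal Z$ has block $\ell$ at $j$, block $-\ell$ at $i$, and zeros elsewhere. The vectors orthogonal to all trades are exactly the compatible ones, so the trades span $\mathcal Z$.

Choose trades $(i_k,j_k,\ell_k)$, $k=1,\dots,d(N-1)$, that form a basis of $\mathcal Z$, and let $B$ have their vectors as columns. Put $\mathcal T_j=\{k:j_k=j\}$. The $j$th block of an element of $\mathcal Z$ is arbitrary, so
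$$\mathcal R_j+\operatorname{span}\{\ell_k:k\in\mathcal T_j\}=\mathbb R^d.$$
Select $\mathcal T_j^0\subseteq\mathcal T_j$ whose $d-r_j$ bundles form a basis of a complement of $\mathcal R_j$.

Each trade has a scalar amount $a_k$. Agent $j$ stores only the amounts with $k\in\mathcal T_j\setminus\mathcal T_j^0$ as its virtual state. Thus
$$m=d(N-1)-\sum_j(d-r_j)=\sum_jr_j-d. \tag{6}$$
The other amounts are read from the physical state. Let $L=(d/dt+1)^{n-1}$ and
$$z_j=L(q_j-c_j),\qquad\delta_j=L\big[\nabla f_j(q_j(t),t)\big].$$
Both are functions of $x_j$ and the local data. Agent $j$ obtains $a_k$ for $k\in\mathcal T_j^0$, and its sales $s_j\in\mathbb R^{r_j}$, as the unique solution of
$$z_j=\sum_{k\in\mathcal T_j}\ell_ka_k-E_js_j. \tag{7}$$

Define the sales mismatches and the price differences by
$$\rho_i=s_i-\sum_{k:\,i_k=i}E_i^\top\ell_ka_k,\qquad \sigma_k=\ell_k^\top(\delta_{j_k}-\delta_{i_k}).$$
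Write the first relation as $\rho=s-Pa$. With $E=\operatorname{diag}\{E_1,\dots,E_N\}$,
$$z=Ba-E\rho,\qquad\sigma=B^\top\delta. \tag{8}$$
The control law is
$$\begin{aligned}u_j&=-\gamma\sum_{k\in\mathcal T_j}\ell_k\operatorname{sgn}(\sigma_k)+\gamma'E_j\operatorname{sgn}(\rho_j),\\ \dot a_k&=-\gamma\operatorname{sgn}(\sigma_k),\qquad k\in\mathcal T_j\setminus\mathcal T_j^0,\end{aligned} \tag{9}$$
where $\gamma'=(\|P\|_\infty+2)\gamma$.

Each seller $i$ sends $E_i^\top\delta_i$ to its buyers, and each buyer returns its contribution to $\rho_i$. A link therefore carries at most $2d$ numbers in each direction. Every signum is evaluated by a single agent, so no cancellation between agents is needed.

*2) Convergence Analysis:*

**Theorem 4:** Suppose that Assumptions 1 and 2 hold. For every $R_0$ and all sufficiently large $\gamma$, algorithm (9) is robustly exact. It is regular if $R_0$ is sufficiently large.

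*Proof:* The closed loop is measurable and locally bounded, so Filippov solutions exist. Fix $R>\sqrt NR_0$, and consider any solution from $\mathcal X$ up to the first time at which $\|X\|=R$.

Constants denoted by $C_0$ depend only on $R_0$, $n$, the design above, and the bounds in Assumption 2. Constants denoted by $C_R$ may also depend on $R$. Neither kind depends on $\gamma$ or $\varepsilon$, and their values may change from line to line. We take $\gamma\ge C_R$ and $\varepsilon\le\min\{1,1/C_R\}$ for the finitely many such constants that occur. Steps 1–3 show that $\|X\|\le C_0$.

Let $\eta$ collect the derivatives of $q-c$ of orders $0,\dots,n-2$; it is absent if $n=1$. It is the state of a stable linear filter with input $z$, and $\|\dot\eta\|\le C_R$. Up to a bounded offset, $(\eta,a,\rho)$ is an invertible linear function of $X$.

Since $\|\dot z_j-u_j\|\le C_R$, relations (7) and (9) give, almost everywhere,
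$$\dot a=-\gamma\xi+\Delta,\qquad\dot s=-\gamma'\xi'+\Delta',\qquad\|\Delta\|+\|\Delta'\|\le C_R. \tag{10}$$
The entries of $\xi$ and $\xi'$ lie in $[-1,1]$. The noise changes each signum argument by at most $C_R\varepsilon$. Hence $\xi_k=\operatorname{sgn}\sigma_k$ when $|\sigma_k|>C_R\varepsilon$, and the same holds for the entries of $\xi'$ and $\rho$.

*Step 1 (sales match purchases).* By (10) and the choice of $\gamma'$, any entry of $\rho$ whose magnitude exceeds $C_R\varepsilon$ decreases in magnitude at rate at least $2\gamma-C_R\ge\gamma$. Thus
$$\|\rho(t)\|_\infty\le\max\{\|\rho(0)\|_\infty-\gamma t,\ C_R\varepsilon\}.$$
In particular, $\|\rho\|\le C_R\varepsilon$ after a time $t_1\le C_0/\gamma$. Since $\|\dot a\|_\infty\le2\gamma$, both $a$ and $\rho$ are bounded by $C_0$ on $[0,t_1]$. By (8) and the stability of the filter, so are $z$, $\eta$, and $X$.

*Step 2 (prices agree).* Regard $\delta$ as a function of $(z,\eta,t)$. It is $C^1$, and it and its first derivatives are bounded on bounded sets of $(z,\eta)$, uniformly in $t$. By the chain rule,
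$$\partial\delta/\partial z=H:=\operatorname{diag}\{\nabla^2f_1,\dots,\nabla^2f_N\}.$$
Put $g(a,\eta,t)=B^\top\delta(Ba,\eta,t)$. Its Jacobian in $a$ is symmetric and at least $\lambda I$, where $\lambda=\lambda_0\lambda_{\min}(B^\top B)>0$. Hence $g$ is the gradient in $a$ of the strongly convex function
$$\varphi(a,\eta,t)=\int_0^1a^\top g(\tau a,\eta,t)\,d\tau.$$
The minimizer $a^\circ(\eta,t)$ is $C^1$ by the implicit function theorem, and $\|a^\circ\|\le\|g(0,\eta,t)\|/\lambda$. For $V=\varphi(a,\eta,t)-\varphi(a^\circ,\eta,t)$, we have
$$\frac\lambda2\|a-a^\circ\|^2\le V\le\frac{\|g\|^2}{2\lambda},\qquad\|g\|\le C_R\|a-a^\circ\|. \tag{11}$$

Let $D=\partial_t+\dot\eta^\top\partial_\eta$. Since $g$ vanishes at $a^\circ$,
$$\dot V=g^\top\dot a+\int_0^1(a-a^\circ)^\top Dg\big(a^\circ+\tau(a-a^\circ),\eta,t\big)\,d\tau\le g^\top\dot a+C_R\|g\|.$$
For $t\ge t_1$, relation (8) gives $\|\sigma-g\|\le C_R\|\rho\|\le C_R\varepsilon$. Thus $g^\top\xi\ge\|g\|-C_R\varepsilon$, and
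$$\dot V\le-(\gamma-C_R)\|g\|+\gamma C_R\varepsilon\le-\frac\gamma2\sqrt{2\lambda V}+\gamma C_R\varepsilon.$$
It follows that
$$\sqrt{V(t)}\le\max\Big\{\sqrt{V(t_1)}-\frac{\gamma\sqrt{2\lambda}}8(t-t_1),\ C_R\varepsilon\Big\}.$$
Step 1 gives $V(t_1)\le C_0$. By (11), there is therefore a time $t_2\le t_1+C_0/\gamma$ such that
$$\|\rho(t)\|+\|\sigma(t)\|\le C_R\varepsilon,\qquad t\ge t_2. \tag{12}$$
On $[t_1,t_2]$, the variable $\eta$ changes by at most $C_RC_0/\gamma\le1$. Hence $\eta$, $a^\circ$, and $V$ are bounded by $C_0$ there. By (11), so is $a$, and therefore so is $X$.

*Step 3 (tracking).* Write $\nabla f$ for the stacked gradients, and define the optimality residual
$$\psi=(\psi_1,\psi_2)=\Big(B^\top\nabla f(q,t),\ \sum_i(q_i-c_i)\Big).$$
By (8), $L\psi=(\sigma,-\sum_iE_i\rho_i)$. The stability of $L$, the bound on $X(t_2)$, and (12) show that $\psi,\dots,\psi^{(n-1)}$ are bounded by $C_0$ for $t\ge t_2$.

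Optimality gives $B^\top\nabla f(q^\star,t)=0$ and $q^\star-c\in\mathcal Z$. Strong convexity then yields $\|q^\star-c\|\le\|\nabla f(c,t)\|/\lambda_0\le C_0$.

Let $q_i'=q_i^\star+\psi_2/N$. Then $q-q'\in\mathcal Z$, so $q-q'=Bv$ with $\|v\|\le C_0\|q-q'\|$. Moreover,
$$\lambda_0\|q-q'\|^2\le v^\top\Big(\psi_1-B^\top\big[\nabla f(q',t)-\nabla f(q^\star,t)\big]\Big).$$
Since $q'$ and $q^\star$ are bounded by $C_0$, this gives
$$\|q-q^\star\|\le C_0\|\psi\|. \tag{13}$$
In particular, $\|q\|\le C_0$.

The Jacobian of $\psi$ with respect to $q$ is the map $v\mapsto(B^\top Hv,\sum_iv_i)$. It is invertible because $H$ is positive definite. Its inverse is bounded by $C_0$, because $H$ ranges over a compact set of positive definite matrices. For $1\le k\le n-1$, the derivative $\psi^{(k)}$ equals this Jacobian applied to $q^{(k)}$, plus terms involving only the data and lower derivatives of $q$. Induction on $k$ bounds $x$ by $C_0$, and (8) then bounds $a$. Thus $\|X\|\le C_0$ for $t\ge t_2$ as well.

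*Step 4 (conclusion).* Choose $R$ larger than these bounds, and then choose $\gamma$ and $\varepsilon_0$. The solution never reaches $\|X\|=R$, so it is bounded and exists for all time. By (12) and the stability of $L$, we have $\limsup\|\psi\|\le C_R\varepsilon$. Now (13) gives (5).

For a test problem, take $q=q^\star$ and store the relevant entries of the solution $a$ of $Ba=q^\star-c$. Then $\rho=0$ and $\sigma=0$, so this is a rest point. It is linear in $c$ and lies in $\mathcal X$ when $R_0$ is large. ∎

*Proof of Theorem 1:* The lower bound in part 1 is Theorem 3. It is attained by Lemma 2, (6), and Theorem 4.

For part 2, recall that the stated condition is $\nu(S_0)=0$. Theorem 2 forces $\nu(S)=0$, which implies $\nu(S_0)=0$ when $S\subseteq S_0$.

Conversely, let $U$ be an $S_0$-class with $\bar{\mathcal N}(U)=\mathcal V$. Take a spanning tree of $U$ in which every edge has an end in $S_0$, and designate such an end as the buyer. Attach each agent outside $U$, as a buyer, to one neighbor in $U$. Set $\mathcal R_i=\mathbb R^d$ on $U$ and $\mathcal R_i=\{0\}$ elsewhere. On each edge of the resulting spanning tree, place $d$ trades whose bundles are the standard basis.

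These trades form a basis of $\mathcal Z$, so the family is connecting. An agent in $U\setminus S_0$ buys nothing. An agent $j\notin U$ has $|\mathcal T_j|=d$ and $r_j=0$. Neither has a virtual state, and Theorem 4 applies. ∎

**Remark 3:** The trades are chosen off-line from the whole graph. As in [1], the gain depends on a bound on the initial state. The two parts of Theorem 1 are attained by possibly different choices of trades.

## V. Illustrative Examples

Write $m_d^\star=M_d(\mathcal G)-d$ for the minimum over regular, robustly exact algorithms.

### A. A Single Resource

For $d=1$, a family is connecting exactly when the edges incident to $\{i:\mathcal R_i\ne\{0\}\}$ form a connected spanning subgraph. Hence $M_1(\mathcal G)$ is the weakly connected domination number [18], and $m_1^\star$ is one less than that number.

Adding feasible vectors in (2) shows that $M_{d+d'}\le M_d+M_{d'}$. In particular, $m_d^\star\le d\,m_1^\star$. The next two examples show that this inequality can be strict.

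### B. Rings

For a ring with $N\ge3$ agents, the partition into single nodes gives $2M_d\ge d(N-1)$. For $d=1$, the even-numbered agents give $M_1\le\lfloor N/2\rfloor$.

For $d=2$, assign distinct lines in $\mathbb R^2$ to agents $1,\dots,N-1$. If $\mu$ is compatible and $i\le N-2$, then $\mu_i-\mu_{i+1}$ is orthogonal to two distinct lines and vanishes. The difference between $\mu_N$ and the common value is orthogonal to $\mathcal R_1$ and $\mathcal R_{N-1}$, so it also vanishes. Thus $M_2\le N-1$, and subadditivity yields
$$m_d^\star=\Big\lceil\frac{d(N-3)}2\Big\rceil.$$

For $N=10$ and $d=2$, this is seven. On the same ring, $\nu(\emptyset)=7$. By Theorem 2, arbitrarily small noise can drive any exact virtual-system-free algorithm with bounded solutions to an error of $0.7\bar c$ at every agent.

### C. Many Resources at the Cost of One

Take a clique of $2p$ agents. For each $p$-element subset of the clique, add an outer agent adjacent to exactly that subset. We show that
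$$m_d^\star=p\qquad\text{for all }1\le d\le p.$$

For the upper bound, assign lines to $p+d$ clique agents so that any $d$ of the lines span $\mathbb R^d$. Compatibility forces agreement on the clique. Every outer agent is adjacent to at least $d$ of the chosen agents, so it agrees as well. Hence $M_d\le p+d$.

For the lower bound, let $r$ be feasible in (2). Separating an outer agent $j$ from the rest gives $\sum_{i\in\bar{\mathcal N}_j}r_i\ge d$. Move the weight of each outer agent to one of its neighbors. Every $p$-element subset of the clique now has weight at least $d$. In particular, the $p$ lightest clique agents have total weight at least $d$, so each of the other $p$ has weight at least one. Hence $M_d\ge p+d$.

Thus $p$ resources need only $p$ virtual states, whereas repeating the best single-resource design would use $p^2$.

## VI. Conclusion

For regular one-hop algorithms on a known undirected graph, this article has determined the least number and the admissible locations of the virtual states needed for exact tracking with an error linear in the noise. The lower bounds already hold for constant data and identical quadratic costs. They are attained semiglobally for all orders and for smooth, strongly convex, time-varying costs.

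Two questions are not settled here. One is whether regularity can be removed from the bound on the number of states. The other is whether fewer states can suffice when the error is only required to tend to zero with the noise.
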